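# The Time–Quality Tradeoff in Decision Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic function with bounded error should let a search algorithm exchange solution quality for speed. This article determines the worst-case rate of exchange for deterministic algorithms that build their solution tree explicitly.

Consider a decision tree with $d$ rounds, $b_1\ge2$ actions per choice node and $b_2\ge2$ outcomes per chance node, and an admissible heuristic function with error at most $\delta$. With all parameters but $d$ fixed, coming within $\varepsilon$ of the optimal cost takes
$$\Theta\big(b_2^{\,d/(1-\rho^k)}\big)\ \text{node expansions},\qquad \rho=\frac{\ln b_1}{\ln(b_1b_2)},\quad k=\lfloor\varepsilon/\delta\rfloor+1 .$$
If the budget is a large constant times the size of a solution tree, the best guarantee is $\delta(\log_{1/\rho}d+O(1))$. Matching bounds are also given for relative errors. In contrast, the depth-first algorithm of Qi and Poole needs $\Omega((b_1b_2)^d)$ expansions in the worst case, whatever positive constant is added to its heuristic function.

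The lower bounds come from an adversary that works on every finite decision tree. For absolute errors, it shows that any deterministic algorithm can be replaced by one that fixes its lookaheads in advance and never revises a decision. The price is a factor $1+\eta$ in worst-case loss, and a factor $1+1/\eta$ times the depth in worst-case time. Finally, randomization cannot remove the logarithmic loss if $b_2<b_1$, and can if $b_2$ exceeds a large constant times $b_1\ln b_1$.

**Key words:** decision trees, heuristic search, lower bounds, lookahead, anytime algorithms.

## 1 Introduction

Heuristic search is a standard way to solve sequential decision problems that are too large to enumerate. Qi and Poole (1993) studied two algorithms for this purpose: a depth-first Algorithm A, related to \*-minimax search (Ballard 1983), and a version of AO\*.

Two of their results are the starting point of this article. First, with a perfect heuristic function, Algorithm A searches only a solution tree. It then visits $b_2^d$ of the $(b_1b_2)^d$ terminals, a saving they call the *ideal cutoff ratio*. Second, heuristic errors do not accumulate. If the heuristic function overestimates by at most some amount or factor, both algorithms return a solution within that amount or factor of optimal (their Theorems 2–5). Their experiments show that overestimation can save much time, but their quality guarantees come with no bound on the time saved. We ask how far any algorithm can have both the cutoff and the guarantee.

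For OR graphs, the effect of heuristic error on A\* has a long history (Harris 1974, Pearl 1984, Dinh *et al.* 2012). For problems with chance, Singh and Yee (1994) bounded the loss of acting greedily on an inexact value function, and Dearden and Boutilier (1994) used error bounds for pruning. Exponential lower bounds are known for planning without a heuristic function (Kearns *et al.* 2002) and for learning with inexact features (Du *et al.* 2020).

The closest earlier work is that of Efroni *et al.* (2020). They divide the horizon into equal intervals, look ahead to the end of the current interval, and show that the value error is paid once per interval. Our algorithm uses the same idea. Rosenberg *et al.* (2023) let the lookahead depend on the state, in order to speed up policy iteration. These works do not determine the best tradeoff over all search algorithms, and we know of none that does so for decision trees.

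With $k$ equal intervals, building a solution tree takes about $b_2^d\,b_1^{d/k}$ expansions. At the ideal cutoff ratio this gives a loss bound linear in $d$. We show that intervals which shrink geometrically do much better. Our main result is that no deterministic algorithm improves on them, whatever pruning, ordering, caching or backtracking it uses. In particular, at the ideal cutoff ratio the error must accumulate, and it does so exactly logarithmically.

Section 2 defines the problem. Section 3 gives the algorithm and compares it with Algorithm A and AO\*. Section 4 gives the lower bounds for uniform and arbitrary trees. Section 5 treats randomized algorithms, and Section 6 concludes. The longer calculations are in the Appendix.

## 2 Decision Trees and Search with Bounded Error

A *decision tree* is a finite tree of choice nodes, chance nodes and terminals, with root $s$. Arcs out of a choice node carry non-negative costs. Arcs out of a chance node carry positive probabilities that sum to one. Terminals carry real values. A *solution tree* contains the root, one child of each of its choice nodes, and all children of each of its chance nodes. Its cost is the expected sum of the arc costs and the terminal value along a path.

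We write $h^*(n)$ for the least cost of a solution tree rooted at $n$, and $P(n)$ for the product of the probabilities on the path from $s$ to $n$.

A heuristic function $h$ is exact on terminals. We consider two kinds of error bound.

- It has *absolute error* $\delta(\cdot)$ if $h(n)\le h^*(n)\le h(n)+\delta(n)$ for all $n$. Here $\delta(n)=0$ on terminals. Unless stated otherwise, $\delta(n)$ is a constant $\delta>0$ on the other nodes.
- It has *relative error* $w>1$ if $0\le h(n)\le h^*(n)\le w\,h(n)$ for all $n$.

A function with two-sided error bounds can be shifted or scaled into these forms.

A search algorithm starts with $s$ and $h(s)$. *Expanding* a generated node generates its children and reveals their $h$-values and the labels of the arcs to them. The algorithm must return a solution tree whose non-terminal nodes it has expanded, as Algorithm A and AO\* do. Its *time* is the number of expansions. Its *loss* is the cost of the returned tree minus $h^*(s)$, and its *ratio* is that cost divided by $h^*(s)$.

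Our lower bounds allow unlimited memory and computation. They also allow the algorithm to know the shape of the tree, the probabilities and the error bound in advance. An *instance* supplies the rest: the arc costs, the terminal values and $h$.

A *lookahead* at $n$ is a set $X$ of non-terminal nodes that forms a subtree rooted at $n$. Its *tips* are the children of members of $X$ that are not in $X$. A *potential solution tree* $\pi$ of $X$ is a solution tree rooted at $n$ and cut off at the tips. It induces a distribution on tips, with expectation $E_\pi$. For a function $g$ on nodes, put
$$g^X=\min_\pi E_\pi\, g,\qquad M_X(g)=\max_\pi E_\pi\, g,\qquad \Phi_n(g)=g^{\{n\}} .$$
Thus $\Phi_n(g)$ is the minimum of $g$ over the children of a choice node, or its mean over the children of a chance node. When arc costs are zero, $h$ is *consistent* if $h(n)\le\Phi_n(h)$ at every non-terminal node.

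A *uniform tree* has $d$ rounds. In each round a choice node has $b_1\ge2$ chance children, each of which has $b_2\ge2$ children. Terminals have *height* 0 and the root has height $d$. A chance node has the same height as its parent. We use the notation
$$b=b_1b_2,\qquad \rho=\log_b b_1,\qquad x_k=\frac{(1-\rho)\,d}{\rho^{-k}-1},\qquad N_k=b_2^{\,d/(1-\rho^k)}=b_2^d\,b^{x_k}.$$
Note that $b_2=b^{1-\rho}$, that $N_1=b^d$, and that $N_k$ decreases to $b_2^d$.

On uniform trees, our upper bounds hold for all probabilities and our lower bounds use equal probabilities. Asymptotic statements are for $d\to\infty$ with the other parameters fixed.

## 3 Lookahead-and-Commit Search

### 3.1 The algorithm

Algorithm C, shown in Fig. 1, is given a lookahead $X_n$ for each node $n$ at which it may be called. These sets do not depend on the values the algorithm sees.

```
commit(n)
   if n is a terminal then return n;
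   expand every node of X_n;
   let pi be a potential solution tree of X_n that
       minimizes the expectation of (arc costs + h(tip));
   for each tip m of pi do replace m by commit(m);
   return pi;
```
Figure 1: Algorithm C

**Lemma 1**

(a) *Suppose $h$ has absolute error $\delta(\cdot)$, and $\varphi\ge0$ satisfies $\varphi(n)\ge M_{X_n}(\delta+\varphi)$ wherever $X_n$ is used. Then Algorithm C has loss at most $\varphi(s)$.*

(b) *If at most $k$ lookaheads are used along any path, the loss is at most $(k-1)\delta$ under absolute error $\delta$, and the ratio is at most $w^{k-1}$ under relative error $w$.*

**Proof.** Since $h\le h^*$, the tree chosen at $n$ satisfies
$$E_\pi[\text{arc costs}+h(\text{tip})]\le h^*(n).\tag{1}$$
For (a), by induction the tree returned for a tip $m$ costs at most $h^*(m)+\varphi(m)\le h(m)+\delta(m)+\varphi(m)$. By (1), the tree returned for $n$ costs at most $h^*(n)+\varphi(n)$.

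For (b) with $k=1$, all tips of $\pi$ are terminals, and (1) says that $\pi$ is optimal. For $k>1$, by induction the tree returned for a tip $m$ costs at most $h(m)+(k-1)\delta$, or at most $w^{k-1}h(m)$, respectively. Apply (1), using in the second case that arc costs are non-negative. □

### 3.2 Shrinking lookaheads

Near the root a solution tree has few nodes, so each of them can afford a deep lookahead. Near the terminals it has many, so each lookahead must be shallow.

A full lookahead from a choice node of height $r$ to the choice nodes or terminals of height $r'$ has $(1+b_1)(b^{r-r'}-1)/(b-1)\le b^{r-r'}$ members. A solution tree has $b_2^{d-r}$ choice nodes of height $r$. The whole stage from $r$ to $r'$ therefore takes at most
$$b_2^d\;b^{\rho r-r'}\tag{2}$$
expansions. We choose the heights so that these numbers are nearly balanced.

**Theorem 1** *For all $d,k\ge1$, Algorithm C can search a uniform tree with at most $b^2N_k$ expansions, so that its loss is at most $(k-1)\delta$ under absolute error $\delta$ and its ratio is at most $w^{k-1}$ under relative error $w$.*

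**Proof.** Let $y_j=d(\rho^{-j}-1)/(\rho^{-k}-1)$. Then $y_0=0$, $y_k=d$ and $\rho y_j-y_{j-1}=x_k$. Put $r_j=\min\{d,\lceil y_j\rceil+j\}$, stopping at the first $j$ with $r_j=d$, and use full lookaheads from height $r_j$ to height $r_{j-1}$. There are at most $k$ stages, so Lemma 1(b) applies. Also
$$\rho r_j-r_{j-1}\le x_k+2-(1-\rho)j .$$
By (2), the time is at most $b^2N_k\sum_{j\ge1}b_2^{-j}\le b^2N_k$. □

### 3.3 An anytime version of Algorithm C

Let $k_0=\lceil\log_{1/\rho}(d+1)\rceil$, so that $N_{k_0}\le b_2^{d+1}$. Run the algorithm of Theorem 1 for $k=k_0,k_0-1,\dots,1$, keeping the best solution found. This procedure needs to know neither $\delta$ nor $w$.

**Corollary 1** *For every $k\ge1$, the procedure meets the guarantees of Theorem 1 after $O(N_k)$ expansions, with a constant independent of $k$.*

**Proof.** Let $e_j=d/(\rho^{-j}-1)$. For $j<k_0$ we have $e_j>1$ and $e_{j+1}\le\rho e_j$, so $N_{j+1}\le b_2^{-(1-\rho)}N_j$. The running times are therefore bounded by a geometric series. For $k>k_0$ the first run suffices. □

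### 3.4 Comparison with inflated heuristic functions

The results of Qi and Poole suggest another way to buy speed. Add a constant $\Delta$ to $h$ at all non-terminal nodes and run Algorithm A or AO\*. The loss is then at most $\Delta$. In the worst case, however, the time improves by at most a constant factor.

**Theorem 2** *Fix $\delta,\Delta>0$. On uniform trees with absolute error $\delta$, each of the following needs $\Omega((b_1b_2)^d)$ expansions in the worst case when run with $h+\Delta$:*

- *Algorithm A, with actions ordered by arc cost plus heuristic value;*
- *AO\*, with either tip selection rule of Qi and Poole (least depth or greatest probability).*

The proof is in the Appendix. Table 1 compares the methods.

Table 1: The base $B$ in the worst-case time $\Theta(B^d)$, for $b_1=b_2=2$

| guaranteed loss | $0$ | $\delta$ | $2\delta$ | $3\delta$ | $4\delta$ |
|---|---|---|---|---|---|
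| Algorithm A, inflated | 4 | 4 | 4 | 4 | 4 |
| equal lookaheads | 4 | 2.83 | 2.52 | 2.38 | 2.30 |
| Theorem 1 | 4 | 2.52 | 2.21 | 2.09 | 2.05 |

## 4 Lower Bounds for Deterministic Search

### 4.1 An adversary

The adversary assigns each node an interval $[lo(n),hi(n)]$ and reports $h=lo$ for as long as it can. The intervals rise towards a common terminal value $z$, so solutions look good at first and disappoint later.

Once enough of a subtree has been searched, the adversary must concede a cheap solution there. Condition (ii) below says that each expansion buys at most $\lambda$ of such concessions.

**Lemma 2** *Take any decision tree shape with its probabilities, a number $z$, and $\lambda>0$. Let $lo\le hi$ be functions on the nodes, both equal to $z$ on terminals. Suppose that at every non-terminal node $n$:*

(i) *$hi(n)\le\Phi_n(hi)$;*

(ii) *if $hi(n)<\Phi_n(hi)$, then every lookahead $X$ at $n$ with $lo^X>hi(n)$ satisfies $\lambda|X|\ge P(n)\,(z-hi(n))$.*

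*Then for every deterministic algorithm that makes at most $T$ expansions, there is an instance with zero arc costs in which:*

- *each node has either $h=lo\le h^*\le hi$, or $h=h^*\ge\min lo$;*
- *$h^*(s)=hi(s)$;*
- *the returned solution tree costs at least $z-\lambda T$.*

*If also $lo(n)\le\Phi_n(lo)$ at every non-terminal node, then $h$ is consistent.*

**Proof.** From time to time the adversary *fixes* a node, which means deciding all values in its subtree. A generated node is *open* if neither it nor an ancestor is fixed. A fixed node is *exposed* if none of its proper ancestors is fixed. Requests to expand nodes that are not open are answered from the fixed values.

Let $E$ be the set of nodes that were open when the algorithm asked to expand them. Define, from the bottom up,
$$L(n)=\begin{cases}lo(n)&\text{if } n\notin E,\\ \min\{hi(n),\ \max\{lo(n),\Phi_n(L)\}\}&\text{if } n\in E.\end{cases}$$
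Say that $n\in E$ *overflows* if $\Phi_n(L)>hi(n)$. The adversary starts by reporting $h(s)=lo(s)$ and maintains three invariants:

1. Every open or exposed node was reported with $h=lo$.
2. No open node overflows.
3. Every exposed node overflows and has $h^*=hi$.

*Completion.* Suppose the invariants hold, $n$ is open or exposed, and $L(n)\le y\le hi(n)$. We claim that the subtree of $n$ can be completed so that $h^*(n)=y$, in agreement with all earlier answers and fixed values. We use induction from the bottom.

- If $n$ is exposed, then $L(n)=hi(n)=h^*(n)$, and there is nothing to do.
- If $n$ is open and not in $E$, set all terminal values in its subtree, and $h$ on all its proper descendants, to $y$. If $n$ is itself a terminal, then $y=z$, as reported.
- If $n$ is open and in $E$, it does not overflow, so by (i) we have $\Phi_n(L)\le y\le\Phi_n(hi)$. By continuity, $\Phi_n((1-\tau)L+\tau\,hi)=y$ for some $\tau\in[0,1]$. The children of $n$ are open or exposed. Complete them with the values $(1-\tau)L+\tau\,hi$.

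*Answering a request.* Suppose the algorithm asks to expand an open node $m\notin E$. Adding $m$ to $E$ can change $L$, or cause an overflow, only at $m$ and its ancestors. If none of these now overflows, report $h=lo$ on the children of $m$.

Otherwise let $n$ be the one closest to the root that overflows. Apply the completion claim to the state *before* the request, with $y=hi(n)$. Fix $n$ accordingly, and answer the request from the fixed values. In both cases the invariants are preserved.

*Counting.* Let $n$ be exposed. Form $X\subseteq E$ by starting from $n$ and repeatedly adding each child $n'\in E$ of a member that has $\Phi_{n'}(L)>lo(n')$. Every tip of $X$ has $L=lo$, and every member $n'\ne n$ has $L(n')\le\Phi_{n'}(L)$. Backing up from the tips gives
$$lo^X\ge\Phi_n(L)>hi(n).$$
Also $\Phi_n(hi)\ge\Phi_n(L)>hi(n)$, so (ii) applies. Different exposed nodes give disjoint sets $X$. Hence for any set $F$ of exposed nodes,
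$$\sum_{n\in F}P(n)\,(z-hi(n))\le\lambda T.\tag{3}$$

*The outcome.* When the algorithm stops, complete the root with $y=hi(s)$. Each path of the returned tree either ends at an open terminal, whose value is $z$, or meets an exposed node $n$, below which the returned tree costs at least $hi(n)$. By (3), the returned tree costs at least $z-\lambda T$.

The stated bounds on $h$ and $h^*$ hold by the construction of the completions. Finally, at each non-terminal node, either the node and all its children have $h=lo$, or all its children have $h=h^*$. Under the extra hypothesis, both cases give $h(n)\le\Phi_n(h)$. □

### 4.2 Uniform trees

On a uniform tree we take $lo$ and $hi$ to be step functions of the height. Given integers $1\le t_0<\dots<t_k\le d$, let *zone* $j$ consist of the nodes whose height lies in $[t_j,t_{j+1})$, where $t_{k+1}=d+1$.

**Lemma 3** *Take a uniform tree with equal probabilities. Let $lo=hi=z$ below height $t_0$, and let these functions take values $lo_j\le hi_j$ on zone $j$. Suppose both sequences are non-increasing, $hi_0=z$, and $lo_{j-1}<hi_j$ for $j\ge1$. Put $\theta_j=(hi_j-lo_{j-1})/(z-lo_{j-1})$. If*
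$$\lambda\,\theta_j\,b_2^d\,b^{\rho t_j-t_{j-1}}\ \ge\ z-hi_j\qquad(1\le j\le k),\tag{4}$$
*then all hypotheses of Lemma 2 hold, including the one for consistency.*

**Proof.** Neither function decreases on the way down a path. This gives (i) and the hypothesis for consistency. Condition (ii) is trivial where $hi(n)=z$. So let $n$ be in zone $j\ge1$, with height $r\ge t_j$, and suppose $lo^X>hi_j$.

Walk down from $n$, choosing a uniformly random child at every node, until a tip of $X$ is reached. The distribution of this tip is a mixture of those of potential solution trees, so $lo^X\le E[lo(\text{tip})]$.

The tip has $lo\le lo_{j-1}$ unless the walk passes through a chance node of height $t_{j-1}$ that belongs to $X$. Each such node is reached with probability at most $b^{-(r-t_{j-1})}$. Therefore
$$hi_j<lo_{j-1}+|X|\,b^{-(r-t_{j-1})}\,(z-lo_{j-1}),$$
that is, $|X|>\theta_j b^{r-t_{j-1}}$. Since $P(n)=b_2^{r-d}$, we get $|X|/P(n)>\theta_j\,b_2^d\,b^{\rho r-t_{j-1}}$. Now (4) gives (ii). □

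Choosing steps slightly smaller than the permitted error yields the counterpart of Theorem 1.

**Theorem 3** *For every $\eta\in(0,1)$ there is $\kappa>0$, depending only on $b_1,b_2,\eta$ (and on $w$ for relative error), such that the following holds for all $d,k\ge1$. Let a deterministic algorithm for uniform trees make at most $T$ expansions, where $b_2^d\le T\le\kappa N_k$. Then:*

(a) *its loss is at least $(k-\eta)\delta$ on some instance with absolute error $\delta$;*

(b) *its ratio is at least $(1-\eta)w^k$ on some instance with relative error $w$.*

*These instances have equal probabilities and consistent heuristic functions.*

The choice of parameters is carried out in the Appendix.

**Corollary 2** *Fix $\varepsilon\ge0$. Under absolute error $\delta$, the deterministic worst-case time needed to guarantee loss at most $\varepsilon$ on uniform trees is $\Theta(N_k)$, where $k=\lfloor\varepsilon/\delta\rfloor+1$. Under relative error $w$, the same holds for a fixed ratio $R\ge1$, with $k=\lfloor\log_wR\rfloor+1$.*

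**Proof.** The upper bound is Theorem 1. For the lower bound, choose $\eta$ so that $(k-\eta)\delta>\varepsilon$, or $(1-\eta)w^k>R$, and note that $\kappa N_k\ge b_2^d$ for large $d$. □

The tradeoff is thus a staircase. Guaranteeing loss $0.99\delta$ is as hard as exact search, up to a constant factor. Guaranteeing loss $\delta$ is exponentially easier, and there is no further exponential gain until $2\delta$.

**Corollary 3** *Fix $K\ge b^3$ and allow $Kb_2^d$ expansions on uniform trees. The least worst-case loss of a deterministic algorithm under absolute error $\delta$ is $\delta(\log_{1/\rho}d+O(1))$. The least worst-case ratio under relative error $w$ is $\Theta(d^{\log_{1/\rho}w})$.*

**Proof.** Use Theorem 1 with $k=k_0$. Use Theorem 3 with $\eta=1/2$ and
$$k=\big\lfloor\log_{1/\rho}\big(1+d/\log_{b_2}(K/\kappa)\big)\big\rfloor ,$$
for which $\kappa N_k\ge Kb_2^d$. □

For example, take $b_1=b_2=2$ and a heuristic function that is accurate within a factor of two. In time proportional to the size of the solution, the best deterministic guarantee is a ratio of $\Theta(d)$.

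### 4.3 Errors proportional to the remaining depth

Heuristic functions often become more accurate near the terminals. If the error is proportional to the height, the staircase is replaced by a continuous, piecewise linear curve.

**Theorem 4** *Suppose the absolute error at height $r$ of a uniform tree is $\delta r$. Fix $\xi\ge0$ and $K\ge2b^3$, and allow $Kb_2^{(1+\xi)d}$ expansions. The least worst-case loss of a deterministic algorithm is*
$$\delta d\,\Big(\sum_{i\ge1}\max\{0,\ (1+\xi)\rho^i-\xi\}+o(1)\Big).$$

The proof is in the Appendix. At $\xi=0$ the sum equals $\ln b_1/\ln b_2$. In this model, then, the ideal cutoff ratio costs only a constant multiple of the error bound at the root.

### 4.4 Arbitrary trees

The efficiency of Algorithm C does not depend on the regularity of uniform trees.

**Theorem 5** *Fix any decision tree shape whose paths have at most $D$ arcs, any probabilities, and any absolute error bound $\delta(\cdot)$. Suppose some deterministic algorithm makes at most $T\ge1$ expansions and has loss at most $\varepsilon>0$ on every instance. Then for every $\eta>0$ there are lookaheads, independent of the instance, with which Algorithm C makes at most $(1+1/\eta)DT$ expansions and has loss at most $(1+\eta)\varepsilon$.*

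**Proof.** Let $\lambda=\eta\varepsilon/T$. Put $\varphi=0$ on terminals and define, from the bottom up,
$$\psi(n)=\min_X\ \max\Big\{M_X(\delta+\varphi),\ \frac{\lambda|X|}{P(n)}\Big\},\qquad \varphi(n)=\max\{\psi(n),\,M_{\{n\}}(\varphi)\}.$$
The minimum is over lookaheads at $n$. Let $X_n$ attain it.

We apply Lemma 2 with $z=0$, $hi=-\varphi$ and $lo=-\varphi-\delta$. Condition (i) holds by definition. In (ii), the inequality $hi(n)<\Phi_n(hi)$ forces $\varphi(n)=\psi(n)$, and $lo^X>hi(n)$ then says that $M_X(\delta+\varphi)<\psi(n)$. The definition of $\psi$ gives $\lambda|X|/P(n)\ge\varphi(n)$, as required.

So the given algorithm loses at least $\varphi(s)-\lambda T$ on some instance. Hence $\varphi(s)\le(1+\eta)\varepsilon$. By Lemma 1(a), this also bounds the loss of Algorithm C.

A call at $n$ makes $|X_n|\le P(n)\varphi(n)/\lambda$ expansions of its own. The tips $m$ on which it recurses satisfy
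$$\sum_mP(m)\varphi(m)\le P(n)\,M_{X_n}(\delta+\varphi)\le P(n)\varphi(n).$$
The calls at any one recursion depth therefore make at most $\varphi(s)/\lambda\le(1+1/\eta)T$ expansions in total. At most $D$ recursion depths make expansions. □

This theorem concerns worst-case guarantees. On particular instances, pruning and backtracking may still save much more.

## 5 Randomized Search

Sampling can avoid the enumeration of outcomes, so it matters whether outcomes or actions are more numerous. When actions are, the logarithmic loss remains.

**Theorem 6** *Let $b_1>b_2$, $\sigma=1-\log_{b_1}b_2$, $k\ge1$ and $\eta\in(0,1)$. Suppose a randomized algorithm for uniform trees makes at most $T$ expansions in expectation on every instance, where*
$$b_2^d\le T\le\frac{\eta}{2b_1}\,b_2^{\,d/(1-\sigma^k)} .$$
*Then its expected loss is at least $(k-\eta)\delta$ on some instance with absolute error $\delta$. In particular, with $O(b_2^d)$ expansions the worst-case expected loss is at least $\delta(\log_{1/\sigma}d-O(1))$.*

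When outcomes are sufficiently more numerous, the logarithmic loss disappears. The restriction to deterministic algorithms in Section 4 therefore cannot be dropped.

**Theorem 7** *There is an absolute constant $K_0$ such that, if $b_2\ge K_0\,b_1\ln b_1$, then for every $\eta\in(0,1)$ a randomized algorithm searches uniform trees of absolute error $\delta$ with $O(\eta^{-3}b_2^d)$ expansions and expected loss at most $\eta\delta$.*

Both proofs are in the Appendix. The first stacks copies of a hidden-path construction of the kind used by Kearns *et al.* (2002). The second applies multilevel Monte Carlo (Giles 2008). Recursive estimators of this kind are already known for Bellman equations (Beck *et al.* 2023; arXiv:2612.32437, Appendix A.3).

## 6 Conclusions and Future Work

We have determined the deterministic worst-case tradeoff between time and solution quality on uniform decision trees, for absolute and relative heuristic errors. A loss independent of the depth is compatible with a running time whose exponent is arbitrarily close to the ideal one. It is not compatible with the ideal cutoff ratio itself. On arbitrary trees with absolute error bounds, lookahead-and-commit search is nearly optimal in the worst case among deterministic algorithms.

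Three questions remain. We do not know the exact randomized tradeoff, and Theorems 6 and 7 leave open whether the logarithmic loss survives for $b_1\le b_2<K_0b_1\ln b_1$. We do not know whether the factor $D$ in Theorem 5 is needed. Finally, the proof of Theorem 5 uses the disjointness of subtrees, so it does not extend as it stands to decision graphs with shared structure.

## References

[arXiv:2612.32437] When does noise make optimal planning easier? Preprint, 2026.

[Ballard, 1983] B. W. Ballard. The \*-minimax search procedure for trees containing chance nodes. *Artificial Intelligence*, 21(3):327–350, 1983.

[Beck *et al.*, 2023] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint, 2023.

[Dearden and Boutilier, 1994] R. Dearden and C. Boutilier. Integrating planning and execution in stochastic domains. In *Proc. of UAI*, 1994.

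[Dinh *et al.*, 2012] H. Dinh, H. Dinh, L. Michel, and A. Russell. The time complexity of A\* with approximate heuristics on multiple-solution search spaces. *Journal of Artificial Intelligence Research*, 45:685–729, 2012.

[Du *et al.*, 2020] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *Proc. of ICLR*, 2020.

[Efroni *et al.*, 2020] Y. Efroni, M. Ghavamzadeh, and S. Mannor. Online planning with lookahead policies. In *Proc. of NeurIPS*, 2020.

[Giles, 2008] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

[Harris, 1974] L. R. Harris. The heuristic search under conditions of error. *Artificial Intelligence*, 5(3):217–234, 1974.

[Kearns *et al.*, 2002] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

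[Pearl, 1984] J. Pearl. *Heuristics: Intelligent Search Strategies for Computer Problem Solving.* Addison-Wesley, 1984.

[Qi and Poole, 1993] R. Qi and D. Poole. Decision graph search. Technical Report 93-9, Department of Computer Science, University of British Columbia, 1993.

[Rio, 2009] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

[Rosenberg *et al.*, 2023] A. Rosenberg, A. Hallak, S. Mannor, G. Chechik, and G. Dalal. Planning and learning with adaptive lookahead. In *Proc. of AAAI*, 2023.

[Singh and Yee, 1994] S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

## A The Proofs of Theorems

### Proof of Theorem 2

Write $h'$ for the inflated function. All arc costs are zero and all probabilities are equal.

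**AO\*.** Give every terminal the value 0. Let $h=0$ at height 1 and $h=-\delta$ above it. Consider the first time a node of height 1 is selected. Under either rule, all tips of the marked potential solution tree then have height 1, so its value is $\Delta$. A potential solution tree with a higher tip would have a smaller value. Hence every node of height at least 2 has already been expanded.

**Algorithm A.** Recall how it works. It starts at the root with bound $\beta=\infty$. A call fails at once if $h'(n)\ge\beta$, and it returns a value only if that value is below $\beta$. A choice node passes to each child the minimum of $\beta$ and the values returned so far. A chance node estimates each child by its returned value, or by $h'$ until there is one. It passes to the next child $b_2\beta$ minus the sum of the other children's estimates. It fails as soon as a child fails or the mean estimate reaches $\beta$.

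Decreasing $\delta$ only restricts the instances, so assume $\delta\le\Delta$. Put
$$m=\lceil2\Delta/\delta\rceil,\qquad\gamma=(\Delta-\delta/2)/m<\delta/2,\qquad B_j=\Delta-j\gamma .$$
Then $B_j\ge B_m=\delta/2$ for $j\le m$.

The root is a *main* node. Children of main nodes are main, with one exception. A main choice node of height $j\le m$ has just one main child, and its other children are *side* nodes. In the subtree of a side node of height $j$, every terminal has value $-j\gamma$ and $h$ is exact. Main terminals have value 0, and the other main nodes have $h=h^*-\delta$. It follows that:

- a side node of height $j$ has $h'=B_j$;
- for $1\le j\le m$, the main choice nodes of height $j$ have $h'=B_j-\delta$, and the main chance nodes have $h'=B_{j-1}-\delta<B_j-\delta/2$;
- all nodes above height $m$ have $h'=-\delta/2$.

In particular, a main child is always tried before the side nodes.

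We claim that a call on a main node of height $j\le m$ either returns 0 or fails, and that it returns 0 if $\beta>B_j$. This is clear for terminals. At a chance node with $\beta>B_j$, all estimates are at most $\beta-\delta/2$. Each child thus receives a bound of at least $\beta+\delta/2>B_{j-1}$ and returns 0. For other $\beta$, the chance node fails or returns a mean of zeros. At a choice node with $\beta>B_j$, the main child returns 0 and the side nodes are cut off. If $\beta\le B_j$, the side nodes are cut off in any case. This proves the claim. Calls above height $m$ therefore also return 0 or fail.

At a chance node above height $m$, as long as the earlier children have returned 0, the $i$-th child receives the bound
$$b_2\beta+(b_2-i)\,\delta/2.\tag{5}$$
By induction, a call at height $r>m$ returns 0 whenever $\beta>2^{m-r}\delta/2$.

Now take a call with $\beta\ge0$ at height at least $m+2$. The node is expanded, since $h'<0$. If it is a choice node, all its children are called with non-negative bounds. If it is a chance node, then by (5) each child but the last receives at least $\delta/2$ and returns 0. The mean estimate stays negative, so the last child is also called, with a non-negative bound. Hence all nodes of height at least $m+2$ are expanded, and there are $\Omega(b^d)$ of them. □

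### Proof of Theorem 3

It suffices to prove the bounds with $2\eta$ in place of $\eta$. For (b) we may assume $\eta\le w-1$. Let $\Gamma=8$ for (a) and $\Gamma=2w$ for (b). Write $T=b_2^d\,b^x$, so that $x\ge0$. Define
$$t_0=1,\qquad t_j=\Big\lceil\big(t_{j-1}+x+\log_b(\Gamma^j/\eta^2)\big)/\rho\Big\rceil .$$
This sequence is strictly increasing, and
$$b_2^d\,b^{\rho t_j-t_{j-1}}\ge T\,\Gamma^j/\eta^2.\tag{6}$$
Unrolling the recurrence gives
$$\rho^kt_k\le x\,\frac{1-\rho^k}{1-\rho}+a,\qquad\text{where }\ a=1+\sum_{j\ge1}\rho^{j-1}\big(1+\log_b(\Gamma^j/\eta^2)\big)<\infty .$$
Let $\kappa=b^{-a}$. Then $T\le\kappa N_k$ means $x\le x_k-a$. Since $x_k(1-\rho^k)/(1-\rho)=\rho^kd$ and $(1-\rho^k)/(1-\rho)\ge1$, we obtain $t_k\le d$. So the root lies in zone $k$.

**(a)** Take $z=hi_0=0$, $\lambda=\eta\delta/T$, and
$$hi_j=hi_{j-1}-(1-\eta2^{-j})\,\delta,\qquad lo_j=hi_j-\delta .$$
Then $\theta_j\ge\eta2^{-j}/j$ and $z-hi_j\le j\delta$. Since $j^22^j\le8^j$, inequality (6) implies (4). By Lemmas 2 and 3, there is an instance with absolute error $\delta$ on which the returned tree costs at least $-\eta\delta$, while $h^*(s)=hi_k\le-(k-\eta)\delta$. The loss is at least $(k-2\eta)\delta$.

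**(b)** Take $z=hi_0=1$, $\lambda=\eta/T$, and
$$hi_j=(1+\eta2^{-j})\,hi_{j-1}/w,\qquad lo_j=hi_j/w .$$
Then $\theta_j\ge hi_j-lo_{j-1}\ge\eta(2w)^{-j}$ and $z-hi_j\le1$, so (6) again implies (4). There is an instance with relative error $w$ on which the returned tree costs at least $1-\eta$, while $h^*(s)=hi_k\le e^\eta w^{-k}$. The ratio is at least $(1-\eta)e^{-\eta}w^k\ge(1-2\eta)w^k$. □

### Proof of Theorem 4

Let $y_i=d((1+\xi)\rho^i-\xi)$. Then $y_0=d$ and $\rho y_{i-1}-y_i=(1-\rho)\xi d$.

**Upper bound.** Let $m=O(\log d)$ be the first index with $y_m\le1$. Put $r_0=d$, $r_m=0$, and $r_i=\lceil y_i\rceil+m-i$ for $0<i<m$. For large $d$ these heights are strictly decreasing. Use full lookaheads between them. We have
$$\rho r_{i-1}-r_i\le(1-\rho)\xi d+3-(1-\rho)(m-i).$$
By (2), the time is at most $2b^3b_2^{(1+\xi)d}$. Apply Lemma 1(a), with $\varphi(n)$ equal to $\delta$ times the sum of those $r_i$ that are smaller than the height of $n$. The loss is at most $\delta\sum_{0<i<m}y_i+O(\log^2d)$.

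**Lower bound.** If $y_1\le0$ there is nothing to prove. Otherwise fix $k\ge1$ with $(1+\xi)\rho^k>\xi$, and fix $\eta\in(0,1)$. Let $T=Kb_2^{(1+\xi)d}$ and
$$t_k=d,\qquad t_{j-1}=\big\lfloor\rho t_j-(1-\rho)\xi d-\log_b(Kk^2/\eta^2)\big\rfloor .$$
Then $t_j=y_{k-j}-O(1)$, so $1\le t_0<\dots<t_k$ for large $d$. Take $z=hi_0=0$, $\lambda=\eta\delta d/T$, and
$$hi_j=hi_{j-1}-(1-\eta)\,\delta t_{j-1},\qquad lo_j=hi_j-\delta t_j .$$
The interval at height $r$ has width at most $\delta r$. Also $\theta_j\ge\eta/k$ and $z-hi_j\le k\delta d$, so (4) holds. By Lemmas 2 and 3, the loss on some instance is at least
$$(1-\eta)\,\delta\,(y_1+\dots+y_k)-\eta\delta d-O(1).$$
Divide by $\delta d$ and let $d\to\infty$. Then let $\eta\to0$ and take the supremum over $k$. □

### Proof of Theorem 6

Put $x=(1-\sigma)d/(\sigma^{-k}-1)$ and $N=b_2^{\,d/(1-\sigma^k)}=b_2^d\,b_1^x$. The hypothesis on $T$ implies $x>1$. Let
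$$t_j=\lceil d(\sigma^{-j}-1)/(\sigma^{-k}-1)\rceil .$$
Then $\sigma t_j-t_{j-1}\ge x-1$ and $0=t_0<\dots<t_k=d$.

For $j\ge1$, the *block* of a choice node $n$ of height $t_j$ consists of $n$ and its descendants of height above $t_{j-1}$. The block's lowest chance nodes are its *exits*. Give every choice node an independent, uniformly random *key* action. An exit is *good* if the path to it from the top of its block uses only key actions, and *bad* otherwise.

Arc costs are zero and probabilities are equal. At every node, terminals included, let $h$ be $\delta$ times the number of bad exits among its proper ancestors. Following the keys from any node adds at most one bad exit, and from the root it adds none. So $h$ has absolute error $\delta$, and $h^*(s)=0$.

Call a block *cracked* if the algorithm expands one of its good exits. Every path passes through $k$ exits, and all exits in the returned tree are expanded. Hence
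$$\text{loss}\ \ge\ \delta\Big(k-\sum_{\text{cracked blocks}}P(n)\Big),\tag{7}$$
where $n$ denotes the top of the block.

Consider one block, with top of height $t_j$. Fix the algorithm's random bits and all keys outside the block. The keys inside it affect the answers only through the status of expanded exits. Until it finds a good one, the algorithm therefore expands the block's exits in a fixed sequence, of length $q$ say. Each exit is good with probability $1/G$, where $G=b_1^{t_j-t_{j-1}}$.

Let $q'=\min\{q,G\}$, and let $Q$ be the number of the block's exits that are expanded. By the union bound,
$$\Pr[\text{cracked}]\le\frac{q'}{G},\qquad E[Q]\ge\sum_{i=1}^{q'}\Big(1-\frac{i-1}{G}\Big)\ge\frac{q'}2 .$$
Thus $\Pr[\text{cracked}]\le2E[Q]/G$, and this remains true without the conditioning. Furthermore,
$$P(n)/G=b_2^{-d}\,b_1^{-(\sigma t_j-t_{j-1})}\le b_1/N .$$
Blocks are disjoint, so the sum in (7) has expectation at most $2b_1T/N\le\eta$. Some choice of keys therefore gives expected loss at least $(k-\eta)\delta$. The last statement follows as in Corollary 3. □

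### Proof of Theorem 7

Let $q=\max\{2,\ln b_1\}$, and let $\|\cdot\|$ be the $L^q$ norm. We use the following inequality (Rio 2009): for $q\ge2$ and independent random variables $Y_i$ of mean zero,
$$\Big\|\sum_iY_i\Big\|^2\le(q-1)\sum_i\|Y_i\|^2 .$$

For integers $i\ge0$ we construct random estimates with $\|V(n,i)-h^*(n)\|\le\delta2^{-i}$. Each call uses fresh random bits. If $i=0$ or $n$ is a terminal, take $V(n,i)=h(n)$. Otherwise there are two cases.

**Case 1: $n$ is a choice node.** Take the minimum over children $n'$ of the arc cost plus $V(n',i+2)$. The largest error among the children has norm at most $b_1^{1/q}\delta2^{-i-2}\le\delta2^{-i}$.

**Case 2: $n$ is a chance node.** Start from $\Phi_n(h)$. For each $l=1,\dots,i+1$, add the average of $m_l=\lceil1100\,q\,6^{i+1-l}\rceil$ independent copies of $V(n',l)-V(n',l-1)$. In each copy, $n'$ is a child drawn according to the arc probabilities.

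The expectations telescope to $E[V(n',i+1)]$, so the bias is at most $\delta2^{-i-1}$. Each difference has norm at most $3\delta2^{-l}$, and at most $6\delta2^{-l}$ after centering. The deviation from the mean therefore has norm at most
$$\sum_l6\delta2^{-l}\sqrt{q/m_l}\ \le\ \frac{6\,\delta2^{-i-1}}{\sqrt{1100}\,(1-2/\sqrt6)}\ <\ \delta2^{-i-1}.$$

**Time for an estimate.** We have $\sum_lm_l8^l=O(q8^i)$. By induction on the height $r$, computing $V(n,i)$ takes at most $(K_1b_1q)^r8^i$ expansions, for an absolute constant $K_1$. Since $q\le3\ln b_1$, taking $K_0=6K_1$ makes this at most $(b_2/2)^r8^i$.

**The solution tree.** Build it from the top. At each of its choice nodes of height $r$, take the minimizing action in a fresh computation of $V(n,i_r)$, where $i_r=\lceil\log_2(4r^2/\eta)\rceil$. The arc cost plus $h^*$ of the chosen child exceeds $h^*(n)$ by at most twice the largest error among the children. In expectation this excess is at most $2\delta2^{-i_r}\le\eta\delta/(2r^2)$.

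The loss is the sum of these excesses, weighted by $P(n)$, and the weights at each height sum to one. The expected loss is therefore at most $\eta\delta$. The total time is
$$\sum_{r=1}^d b_2^{d-r}\,(b_2/2)^r\,O(r^6/\eta^3)=O(\eta^{-3}b_2^d).\qquad□$$
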